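# THE WORST CASE ERROR OF APPROXIMATION BY SUMS OF EXPONENTIALS ON CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform approximation on a convex compact set $K\subset\mathbb C$, such as an interval, by sums of $n$ exponentials with free complex nodes. For the functions that are holomorphic and bounded by 1 in a convex domain $\Omega\supset K$, $\Omega\ne\mathbb C$, we determine the exact geometric rate of the worst case error. It is given by the conformal modulus of $\Omega^\sharp\setminus K$, where $\Omega^\sharp=\{z:(z+K)/2\subset\Omega\}$, and it is strictly better than the rate of rational functions or of any linear method. This follows from a general principle. For the absolutely convex hull of a bounded family of exponentials, the worst case error equals the Kolmogorov $n$-width of the functions $A((z+w)/2)$, with $A$ in the hull and $w\in K$, up to a fixed power of the polynomial degree needed for comparable accuracy. The upper bound comes from a randomized variant of the algorithm by Beylkin and Monzón, and the lower bound from a Bezoutian.

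## 1. Introduction.

Fix a convex compact set $K\subset\mathbb C$ with more than one point, and let $\|\cdot\|$ be the supremum norm on $K$. A function $A\in C(K)$ is to be approximated using $n$ complex "nodes" $\zeta_k$ and "weights" $c_k$, all of which may depend on $A$. The best possible error is

$$E_n(A)=\inf_{c_k,\zeta_k}\Big\|A(z)-\sum_{k=1}^n c_ke^{\zeta_kz}\Big\|,\tag{1.1}$$

and the error that can be guaranteed in a class $\mathcal F$ is $E_n(\mathcal F)=\sup_{A\in\mathcal F}E_n(A)$. We want to compare it with the Kolmogorov width

$$d_n(\mathcal F)=\inf_{X\subset C(K),\ \dim X\le n}\ \sup_{A\in\mathcal F}\operatorname{dist}(A,X),$$

which no linear method with $n$ terms can beat.

Beylkin and Monzón [5] found numerically that exponential sums can be much shorter than Fourier representations, and Carlsson [7] set the goal of needing fewer terms than other compression methods. To our knowledge, the gain that can be guaranteed has not been determined even in the most classical case. Let $K$ be the unit disc and let $\mathcal F$ consist of the holomorphic functions bounded by 1 in $|z|<R$, so that $d_n(\mathcal F)=R^{-n}$. Since (1.1) has $2n$ parameters, one might expect $E_n(\mathcal F)$ to behave like $R^{-2n}$. One might also expect $R^{-n}$, which is what happens for rational functions of degree $n$. The answer turns out to be $(2R-1)^{-n+o(n)}$.

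To state the general results, set

$$A_w(z)=A\Big(\frac{z+w}2\Big),\qquad \mathcal F^\sharp=\{A_w:\ A\in\mathcal F,\ w\in K\}\subset C(K).$$

We say that $\mathcal F$ is *generated by exponentials* if it is the absolutely convex hull of a family of functions $ce^{\zeta z}$ that is bounded in $C(K)$. Taking the closure changes none of our quantities, so this covers weighted classes of Fourier and Laplace transforms of measures. Let $\mathcal B(\Omega)$ denote the holomorphic functions bounded by 1 in $\Omega$. If $\Omega\ne\mathbb C$ is a convex domain containing $K$, define $\rho(K,\Omega)$ by requiring $\Omega\setminus K$ to be conformally equivalent to $\{1<|t|<\rho(K,\Omega)\}$. Our main results are the following.

1. (Theorem 6.1.) Let $\mathcal F$ be generated by exponentials, with $d_n(\mathcal F^\sharp)>0$, and suppose that its members lie within $d_n(\mathcal F^\sharp)/4$ of the polynomials of degree at most $m$, where $m\ge1$. Then, with absolute constants $C$ and $\gamma$,
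$$C^{-1}m^{-6}\,d_n(\mathcal F^\sharp)\le E_n(\mathcal F)\le Cm^\gamma\,d_n(\mathcal F^\sharp).\tag{1.2}$$
For a class generated by functions $ce^{i\xi x}$ with real $\xi$, this says that $n$ free exponentials on an interval do as well as the best $n$-dimensional space on an interval *of half the length*, up to the stated factors.

2. (Theorem 6.3.) Let $\Omega\neq\mathbb C$ be a convex domain containing $K$. Then
$$\lim_{n\to\infty}E_n(\mathcal B(\Omega))^{1/n}=\frac1{\rho(K,\Omega^\sharp)},\qquad \Omega^\sharp=\Big\{z:\ \frac{z+w}2\in\Omega\ \text{ for all }w\in K\Big\}.\tag{1.3}$$
The corresponding rate for widths and for rational functions is $1/\rho(K,\Omega)$, which is strictly larger.

The exponent $\gamma$ that we obtain is large, so (1.2) is of interest when the errors decay faster than every power of $n$. We give no bounds on the size of the weights $c_k$.

Section 2 reviews earlier work and shows that the algorithm by Beylkin and Monzón cannot be used as it stands. In Section 3 we modify it, and in Section 4 we deduce the upper bound. The lower bound is proved in Section 5, which does not rely on the algorithm. The two are combined in Section 6.

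## 2. Review of earlier work.

**2.1. The algorithm by Beylkin and Monzón.** Given samples $a_0,\dots,a_{2N}$, form the Hankel matrix $H=(a_{i+j})_{i,j=0}^N$, with singular values $\sigma_0\ge\dots\ge\sigma_N$, and take $u\neq0$ with $Hu=\sigma_n\bar u$. It is shown in [5] that if $\sum_ju(j)z^j$ has $N$ distinct zeros $z_k$, then there are weights such that

$$\Big|a_j-\sum_{k=1}^Nc_kz_k^j\Big|\le\sigma_n,\qquad 0\le j\le2N.\tag{2.1}$$

This sum has $N$ terms. The method is useful because of the numerical observation that about $N-n$ of them are negligible.

Carlsson [7] (see also [2]) explained the observation for functions that vanish at one endpoint, by passing to an infinite Hankel matrix and applying the theorem of Adamjan, Arov and Krein (AAK) [1]. He noted that the error is then measured in an operator norm, with no apparent bound in $L^p$. His second algorithm obtains an $L^2$ bound by inserting a weight function on the transform side. We shall use that idea, with a weight function adapted to $K$.

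For worst case estimates we need a method that works for all data, and in that generality the observation is false.

*Example 2.1.* Fix $N\ge2$, let $a_0=1$, $a_N=\delta$, $a_{2N}=2\delta$, and let all other $a_j$ vanish. On the first and last coordinates $H$ acts by the matrix $\left(\begin{smallmatrix}1&\delta\\ \delta&2\delta\end{smallmatrix}\right)$, and on the others as $\delta$ times a permutation. As $\delta\to0^+$, the singular value $\sigma_1=2\delta+O(\delta^2)$ is therefore simple. Its polynomial is $z^N-r$, where $r=\delta/(1-\sigma_1)$. If weights $c_k$ make the left side of (2.1) $O(\sigma_1)$, then the equations with $j<N$ and discrete Fourier inversion give $c_k=1/N+O(\delta^{1/N})$ for every $k$. Thus $n=1$, but none of the $N$ nodes can be discarded, even if the other weights are refitted.

Treil and Volberg [17] extended the AAK theorem to sequence spaces with monotone weights. Finite dimensional analogues for positive semidefinite matrices, with logarithmic factors in the rank, are given in [11, 12]. These do not suffice here. We need general weight functions, and we cannot afford to multiply the number of terms by a constant, since that would change the rate in (1.3).

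**2.2. Rates of approximation.** Let $P_m$ denote the polynomials of degree at most $m$. We use the following classical facts. The first is the Bernstein–Walsh theorem [18]. The second goes back to Erokhin; see Widom [19].

THEOREM 2.2. *Let $\Omega\ne\mathbb C$ be a convex domain containing $K$.*

(i) *There are $C$ and $\theta<1$ such that $\operatorname{dist}(A,P_m)\le C\theta^m$ for all $m$ and all $A\in\mathcal B(\Omega)$.*

(ii) $\lim_n d_n(\mathcal B(\Omega))^{1/n}=1/\rho(K,\Omega)$.

Walsh proved that rational functions of degree $n$ achieve the rate in (ii), and this cannot be improved in the worst case [13, 19]. Parfenov [14] and Prokhorov [15] showed that each individual function attains the squared rate along some subsequence; see [3] for an account. Our question is different, since the bound must hold at a prescribed $n$.

For exponential sums there are precise results on particular functions such as $1/x$ [6], and Gaussian quadratures for transforms of positive measures [4]. For trigonometric sums, orders of approximation are known in classes of finite smoothness [8].

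## 3. The algorithm.

Let $D=\{|\zeta|\le R\}$, let $S$ be normalized area measure on $D$, and let $N\ge1$. Let $\omega$ be a positive function on $D$ such that

$$|\log\omega(\zeta)-\log\omega(\zeta')|\le\frac NR|\zeta-\zeta'|.\tag{3.1}$$

For polynomials $g$ we write

$$\|g\|_{2,\omega}^2=\int_D|g|^2\omega^2\,dS,\qquad\|g\|_{\infty,\omega}=\max_D|g|\omega.$$

In this section, $X\lesssim Y$ means that $X\le CN^\gamma Y$ for some absolute constants $C$ and $\gamma$.

The data is a linear functional $L$ on $P_{2N}$. The bilinear form $L(fg)$ on $P_N$ is symmetric, and its matrix in the monomial basis is a Hankel matrix. By the Takagi factorization [10], there is a basis $u_0,\dots,u_N$, orthonormal for $\|\cdot\|_{2,\omega}$, such that

$$L(u_ju_k)=\sigma_k(L)\delta_{jk},\qquad\sigma_0(L)\ge\dots\ge\sigma_N(L)\ge0.$$

Given $0\le n\le N$, we proceed as follows.

1. Set $V=\operatorname{Span}\{u_n,\dots,u_N\}$ and $M=N+1-n$.

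2. Choose $x_1,\dots,x_M\in D$ that maximize $|\det(u_k(x_j)\omega(x_j))|$, where $n\le k\le N$. These points are distinct, and Cramer's rule gives a basis $g_1,\dots,g_M$ of $V$ with
$$g_j(x_i)\omega(x_i)=\delta_{ij},\qquad\|g_j\|_{\infty,\omega}\le1.\tag{3.2}$$

3. Draw $\xi_1,\dots,\xi_M$ independently and uniformly from the unit disc, and set
$$G(\zeta)=\sum_{j=1}^M\xi_j(\zeta-x_j)g_j(\zeta)=Q(\zeta)\prod_{j=1}^M(\zeta-x_j).$$
Since $G\in P_{N+1}$ vanishes at every $x_j$, this defines $Q\in P_n$. The nodes are the zeros of $Q$.

Thus $G$ takes the place of the single singular vector in [5]. Of its zeros, $N+1-n$ are known in advance, and the next theorem says that all of these can be discarded.

THEOREM 3.1. *With probability at least $1/2$, we have $Q\ne0$ and*

$$|L(F)|\lesssim\sigma_n(L)\max_D|F|\omega^2\qquad\text{for all }F\in Q\cdot P_{2N-n}.$$

If $Q$ has $n$ distinct zeros $\zeta_k$, the Hahn–Banach theorem then gives weights for which $L(F)-\sum c_kF(\zeta_k)$ obeys the same bound on all of $P_{2N}$.

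We use two elementary inequalities repeatedly. The first is Markov's inequality: on a segment of length $\ell$, every $g\in P_k$ satisfies $\max|g'|\le2k^2\ell^{-1}\max|g|$. The second is that if $\xi$ is uniform in the unit disc and $a\ne0$, then

$$\mathbb E\,|a\xi+b|^{-1}\le\mathbb E\,|a\xi|^{-1}=2/|a|.\tag{3.3}$$

LEMMA 3.2. *Let $R=1$ and $g\in P_{N+1}$. Then $\|g\|_{\infty,\omega}\lesssim\|g\|_{2,\omega}$. If $x\in D$ and $g(x)=0$, then also $\|g/(\zeta-x)\|_{\infty,\omega}\lesssim\|g\|_{\infty,\omega}$.*

*Proof.* Assume that $\|g\|_{\infty,\omega}=1$. Each point of $D$ lies on a segment in $D$ of length $1/N$, and on such a segment $\omega$ varies by at most a factor $e$. Markov's inequality gives $\|g'\|_{\infty,\omega}\le8eN^3$. Hence $|g|\omega$ has Lipschitz constant $O(N^3)$, so it exceeds $1/2$ on a set of measure at least $cN^{-6}$. This proves the first claim.

The second estimate is obvious where $|\zeta-x|\ge1/N$. Elsewhere it holds because $g(\zeta)/(\zeta-x)$ is the mean of $g'$ over the segment $[x,\zeta]$. □

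*Proof of Theorem 3.1.* By a dilation we may assume that $R=1$. Write $\sigma=\sigma_n(L)$. For $g=\sum_{k\ge n}t_ku_k\in V$, set $g^*=\sum_{k\ge n}\sigma_k(L)\bar t_ku_k$. Then

$$L(gf)=\int_Df\,\overline{g^*}\,\omega^2dS\quad(f\in P_N),\qquad\|g^*\|_{2,\omega}\le\sigma\|g\|_{2,\omega}.\tag{3.4}$$

The important point is that $g^*$ again lies in $V$. Hence $g_j^*=\sum_ig_j^*(x_i)\omega(x_i)g_i$, and the coefficients are $\lesssim\sigma$ in modulus by (3.2), (3.4) and Lemma 3.2. With $\Phi=\max_i|g_i|$, we obtain the pointwise bound

$$|g_j^*(\zeta)|\lesssim\sigma\,\Phi(\zeta).\tag{3.5}$$

Next we show that $G$ is seldom much smaller than $\Phi$. Consider

$$Z=\int_D\frac{\Phi}{|G|}\,dS+\sum_{i=1}^M\frac1{|G'(x_i)|\,\omega(x_i)}.$$

For fixed $\zeta$, choose $j$ with $|g_j(\zeta)|=\Phi(\zeta)$ and apply (3.3) to $\xi_j$, keeping the other variables fixed. For all but finitely many $\zeta$, this gives

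$$\mathbb E\,\frac{\Phi(\zeta)}{|G(\zeta)|}\le\sum_{i=1}^M\frac2{|\zeta-x_i|}.$$

The right side has integral at most $4M$, again by (3.3). Moreover, $G'(x_i)\omega(x_i)$ equals $\xi_i$ plus terms independent of $\xi_i$. Thus $\mathbb EZ\le6M$, and $Z\le12M$ with probability at least $1/2$. Assume that this holds. Then $G'(x_i)\ne0$, and so $Q(x_i)\ne0$, for every $i$.

Let $F\in Q\cdot P_{2N-n}$ satisfy $|F|\omega^2\le1$ on $D$. Set

$$G_i=\frac G{\zeta-x_i}\in P_N,\qquad b_i=\frac{F(x_i)\omega(x_i)}{G'(x_i)},\qquad F_1=F-\sum_{i=1}^Mb_i\,g_iG_i.$$

We have $\sum|b_i|\le Z$, and $\|G_i\|_{\infty,\omega}\lesssim1$ by Lemma 3.2. Therefore $|F_1|\omega^2\lesssim1$ on $D$, and (3.4) gives $|L(F-F_1)|\lesssim\sigma$.

The polynomial $F_1$ is divisible by $Q$ and vanishes at every $x_i$, so $T=F_1/G$ is a polynomial. Both $F/G$ and $g_i/(\zeta-x_i)$ are $O(|\zeta|^{N-1})$ at infinity, whence $T\in P_{N-1}$. We may thus apply (3.4) with $f=(\zeta-x_j)T$. Together with (3.5), this yields

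$$|L(F_1)|=\Big|\sum_j\xi_j\int_D(\zeta-x_j)\frac{F_1}G\,\overline{g_j^*}\,\omega^2dS\Big|\lesssim\sigma\int_D\frac\Phi{|G|}\,dS\lesssim\sigma.\qquad\square$$

## 4. The upper bound.

Affine changes of variable preserve exponential sums and midpoints. In the proofs we may therefore assume from now on that $[-1,1]\subset K$ and $\operatorname{diam}K=2$. Then $|z|\le2$ on $K$, and

$$h(\zeta)=\max_{z\in K}\operatorname{Re}(\zeta z)$$

is nonnegative with Lipschitz constant at most 2. Let $\nu$ be normalized length measure on $K$ if $K$ is a segment, and normalized area measure otherwise. For $q\in P_m$, $m\geq1$, we have

$$\|q'\|\le2m^2\|q\|,\qquad\|q\|\le16m^2\|q\|_{L^2(\nu)}.\tag{4.1}$$

The first inequality holds because each point of $K$ lies on a segment in $K$ of length 1. It shows that if $|q(z_0)|=\|q\|$, then $|q|\ge\|q\|/2$ on $z_0+(K-z_0)/(8m^2)$, which gives the second.

Define the Hankel operator $\Gamma_A$ on $L^2(\nu)$ by

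$$\Gamma_Af(z)=\int_KA\Big(\frac{z+w}2\Big)f(w)\,d\nu(w),$$

and denote its singular values by $\sigma_0(\Gamma_A)\ge\sigma_1(\Gamma_A)\ge\dots$.

THEOREM 4.1. *There are absolute constants $C$ and $\gamma$ such that, for all $A\in C(K)$, $n\ge0$ and $m\ge1$,*

$$\sigma_n(\Gamma_A)\le d_n(\{A\}^\sharp)\le E_n(A)\le Cm^\gamma\big(\sigma_n(\Gamma_A)+\operatorname{dist}(A,P_m)\big).$$

To pass between $K$ and the plane of the nodes, we use the pairing

$$[q,g]=\sum_k\frac{q^{(k)}(0)\,g^{(k)}(0)}{k!}=\big(g(d/dz)\,q\big)(0)$$

of a polynomial $q(z)$ with an entire function $g(\zeta)$. If $g(\zeta)=e^{\zeta z}$, then $[q,g]=q(z)$. The following is a local version of Pólya's representation of functions of exponential type.

LEMMA 4.2. *Let $q\in P_m$ and $R=4m^2$. If $g$ is entire and $|g|\le e^h$ on $\{|\zeta|\le R\}$, then $|[q,g]|\le e^6(R^2+2)\|q\|$.*

*Proof.* Set

$$\Psi(\zeta,z)=e^{-\zeta z}\sum_{k\geq0}q^{(k)}(z)\zeta^{-k-1},\qquad\text{so that}\quad\partial_z\Psi=-e^{-\zeta z}q(z).$$

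For $1\le|\zeta|\le R$, let $\zeta'=\zeta-\zeta/|\zeta|$ and let $z(\zeta)$ be the point of $K$ nearest to $\overline{\zeta'}$. The map $z(\cdot)$ has Lipschitz constant at most 1 and vanishes on the unit circle. Since $z(\zeta)$ maximizes $\operatorname{Re}(\zeta'z)-|z|^2/2$ over $K$, we have $\operatorname{Re}(\zeta'z(\zeta))\ge h(\zeta')-2$. As $|\zeta-\zeta'|=1$, it follows that

$$\operatorname{Re}(\zeta z(\zeta))\ge h(\zeta)-6.$$

Now consider the Lipschitz function $\Theta(\zeta)=g(\zeta)\Psi(\zeta,z(\zeta))$. Its integral over the unit circle is $2\pi i\,[q,g]$. Almost everywhere in the annulus,

$$|\bar\partial\Theta|=\big|g(\zeta)\,e^{-\zeta z(\zeta)}\,q(z(\zeta))\,\bar\partial z(\zeta)\big|\le e^6\|q\|.$$

By (4.1) we have $\|q^{(k)}\|\le(R/2)^k\|q\|$, so $|\Theta|\le2e^6\|q\|/R$ on $|\zeta|=R$. The lemma follows from Green's formula. □

*Proof of Theorem 4.1.* Let $X\subset C(K)$ have dimension at most $n$, and let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $X$. The Hilbert–Schmidt norm of $(I-\Pi)\Gamma_A$ is at most $\sup_w\operatorname{dist}(A_w,X)$, which gives the first inequality. The second follows by taking $X=\operatorname{Span}\{e^{\zeta_kz/2}\}$.

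Both $E_n(A)$ and $\sigma_n(\Gamma_A)$ change by at most $\|A-p\|$ when $A$ is replaced by $p$. It therefore remains to prove that

$$E_n(p)\le Cm^\gamma\sigma_n(\Gamma_p),\qquad p\in P_m.$$

We may assume that $n\le m$, since $p$ is a limit of sums of $m+1$ exponentials. We apply Section 3 with

$$R=4m^2,\qquad N=54m^2,\qquad\omega=e^{-h},\qquad L(F)=[p(\cdot/2),F].$$

Condition (3.1) holds, and $\lesssim$ now hides a fixed power of $m$. Note that $L(F)$ is defined for every entire $F$, and depends only on the Taylor coefficients of $F$ of order at most $m$.

Define a linear map $J:P_N\to L^2(\nu)$ by requiring that $\overline{Jg}\in P_m$ and that $[q,g]=\int q\,Jg\,d\nu$ for all $q\in P_m$. By Lemma 4.2, (4.1) and Lemma 3.2, we have $\|Jg\|_{L^2(\nu)}\lesssim\|g\|_{2,\omega}$. Moreover,

$$L(fg)=f(\partial_z)g(\partial_w)\,p\Big(\frac{z+w}2\Big)\Big|_{z=w=0}=\int_KJf\cdot\Gamma_p(Jg)\,d\nu.$$

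Hence $\sigma_n(L)\lesssim\sigma_n(\Gamma_p)$.

Take $Q$ as in Theorem 3.1. Let $Q_1$ be the monic polynomial whose zeros are those of $Q$ in $|\zeta|\le2R$. Let $Y$ be the span of the functions $z^je^{2\zeta_kz}$, where $\zeta_k$ is a zero of $Q_1$ and $j$ is less than its multiplicity. Each member of $Y$ is a limit of sums of $n$ exponentials. By the Hahn–Banach theorem, it suffices to show that $|\int p\,d\mu|\lesssim\sigma_n(L)$ for every measure $\mu$ on $K$ of norm at most 1 that annihilates $Y$.

Set $F(\zeta)=\int e^{2\zeta z}d\mu(z)$. Then $L(F)=\int p\,d\mu$, $|F|\le e^{2h}$, and $F/Q_1$ is entire. Let $T$ be the Taylor polynomial of $F/Q_1$ of degree $13R$. Each linear factor of $Q_1$ has modulus at least $3R$ on $|\zeta|=5R$, and at most $3R$ on $D$. Cauchy's estimates on that circle thus give

$$|F-Q_1T|\le e^{20R}\,5^{-13R}\le1\qquad\text{on }D.$$

Finally set

$$\tilde F=Q_1T\prod_{|\zeta_k|>2R}\big(1-(\zeta/\zeta_k)^{m+1}\big),$$

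where the product runs over the remaining zeros of $Q$, with multiplicity. On $D$ the product has modulus at most $(1+2^{-m-1})^m\le2$, so $|\tilde F|\omega^2\le4$. The polynomial $\tilde F$ is divisible by $Q$, and its degree is at most $13R+m(m+1)\le N\le2N-n$. Since $\tilde F-F=O(\zeta^{m+1})$ at the origin, Theorem 3.1 gives $|L(F)|=|L(\tilde F)|\lesssim\sigma_n(L)$. □

## 5. The lower bound.

Theorem 4.1 bounds $E_n(\mathcal F)$ in terms of $d_n(\mathcal F^\sharp)$ for any class. This may seem wasteful, because the width asks for one subspace that serves all members of the class at once. We now show that if $\mathcal F$ is generated by exponentials, then a single member is about as hard as the whole class.

For this we need a Hankel operator of rank $n+1$ with a small inverse on its range, and we construct the inverse first. Inverses of Hankel matrices are classically known to be Bezoutians [9], and Bezoutians of entire functions were studied by Sakhnovich [16]. We choose the two entire functions at random, in the same way as $G$ in Section 3.

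For $K'\subset K$, let $d_n(\,\cdot\,;K')$ denote the width in $C(K')$. For a measure $\mu$, write $\hat\mu(\lambda)=\int e^{\lambda z}d\mu(z)$ and let $\|\mu\|$ be its total variation.

THEOREM 5.1. *Let $K$ be normalized as in Section 4 and let $\mathcal F$ be generated by exponentials. Suppose that $0<\epsilon<1$ and $0<\delta<d_n(\mathcal F^\sharp;(1-\epsilon)K)$. Then $\mathcal F$ contains a sum $A$ of $n+1$ exponentials with*

$$E_n(A)\ge\frac{\epsilon\,\delta}{32(n+1)^4}.$$

*Proof.* Set $K'=(1-\epsilon)K$. We may write the generators of $\mathcal F$ as $We^{2\lambda z}$ with $W>0$. Let $\mathcal X$ be the set of the corresponding functions $We^{h(\lambda)}e^{\lambda z}$. It is bounded and its absolutely convex hull contains $\mathcal F^\sharp$, so $d_n(\mathcal X;K')>\delta$.

We first choose the nodes. Let $\Delta$ be the supremum of $|\det(\int x_j\,d\mu_i)|$ over all $x_0,\dots,x_n\in\mathcal X$ and all measures $\mu_0,\dots,\mu_n$ on $K'$ of norm at most 1. Then $0<\Delta<\infty$. Fix a choice for which the determinant has modulus at least $\Delta/2$.

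For each $j$ there is an $x\in\mathcal X$ at distance more than $\delta$ from $\operatorname{Span}\{x_k:k\ne j\}$ in $C(K')$. Hence some measure $\mu$ on $K'$ of norm 1 annihilates this span and satisfies $|\int x\,d\mu|>\delta$. Replacing $x_j$ by $x$ and $\mu_i$ by $\mu$, we see that the $(i,j)$ cofactor has modulus at most $\Delta/\delta$. The entries of the inverse matrix are thus bounded by $2/\delta$.

Write $x_j=W_je^{h(\lambda_j)}e^{\lambda_jz}$. The $\lambda_j$ are distinct, and linear combinations of the $\mu_i$ give measures $\phi_j$ on $K'$ with

$$\hat\phi_j(\lambda_k)=\frac{\delta_{jk}}{W_ke^{h(\lambda_k)}},\qquad\|\phi_j\|\le\frac{2(n+1)}\delta.\tag{5.1}$$

Next we choose the weights. Take $\eta_j=\pm\epsilon$ with $\operatorname{Re}(\eta_j\lambda_j)\ge0$, and $w_j\in K$ with $\operatorname{Re}(\lambda_jw_j)=h(\lambda_j)$. With all $\xi_j,\xi_j'$ independent and uniform in the unit disc, set

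$$a(\lambda)=\sum_{j=0}^n\xi_j\big(e^{\eta_j(\lambda-\lambda_j)}-1\big)\hat\phi_j(\lambda),\qquad b(\lambda)=\sum_{j=0}^n\xi_j'e^{\lambda w_j}.$$

Since $K'+[-\epsilon,\epsilon]\subset K$, we have $a=\hat\alpha$ and $b=\hat\beta$ for measures on $K$ with

$$\|\alpha\|\le4(n+1)^2/\delta,\qquad\|\beta\|\le n+1.$$

By (5.1), $a(\lambda_k)=0$ for every $k$. The coefficient of $\xi_k$ in $a'(\lambda_k)$ has modulus $\epsilon/(W_ke^{h(\lambda_k)})$, and the coefficient of $\xi_k'$ in $b(\lambda_k)$ has modulus $e^{h(\lambda_k)}$. By (3.3) and independence, the numbers

$$c_k=\frac1{a'(\lambda_k)\,b(\lambda_k)}$$

satisfy $\mathbb E|c_k|\le4W_k/\epsilon$. Fix an outcome with $\sum|c_k|/W_k\le4(n+1)/\epsilon$, and set

$$A_0(z)=\sum_{k=0}^nc_ke^{2\lambda_kz},\qquad A=\frac{\epsilon}{4(n+1)}A_0\in\mathcal F.$$

It remains to bound $E_n(A_0)$ from below. The Bezoutian

$$B(\lambda,\zeta)=\frac{a(\lambda)b(\zeta)-b(\lambda)a(\zeta)}{\lambda-\zeta}$$

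is entire and satisfies $B(\lambda_j,\lambda_k)=\delta_{jk}/c_k$. Integrate the identity

$$\frac{e^{\lambda s+\zeta t}-e^{\lambda t+\zeta s}}{\lambda-\zeta}=(s-t)\int_0^1e^{\lambda(t+r(s-t))}\,e^{\zeta(s-r(s-t))}\,dr$$

against $d\alpha(s)\,d\beta(t)$. Because $K$ is convex, we obtain a measure $\tau$ on $K\times K$ with

$$B(\lambda,\zeta)=\int e^{\lambda z+\zeta w}\,d\tau(z,w),\qquad\|\tau\|\le2\|\alpha\|\|\beta\|\le\frac{8(n+1)^3}\delta.$$

For $f\in C(K)$, define an operator on $C(K)$ by

$$T_fy(v)=\int f\Big(\frac{v+z}2\Big)y(w)\,d\tau(z,w).$$

Its norm is at most $\|f\|\|\tau\|$. If $y(w)=e^{\lambda_kw}$, then

$$T_{A_0}y(v)=\sum_jc_je^{\lambda_jv}B(\lambda_j,\lambda_k)=y(v).$$

Thus $T_{A_0}$ is the identity on a space of dimension $n+1$. If $f$ is a sum of $n$ exponentials, then $T_f$ has rank at most $n$, so it annihilates some $y\ne0$ in that space. Therefore

$$\|y\|=\|T_{A_0-f}\,y\|\le\|A_0-f\|\,\|\tau\|\,\|y\|.$$

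We conclude that $E_n(A_0)\ge\delta/(8(n+1)^3)$, as required. □

## 6. The worst case error.

**6.1. Classes generated by exponentials.** We can now prove (1.2).

THEOREM 6.1. *Let $\mathcal F$ be generated by exponentials and suppose that $\delta=d_n(\mathcal F^\sharp)>0$. Let $m\ge1$ be such that $\operatorname{dist}(A,P_m)\le\delta/4$ for all $A\in\mathcal F$. Then*

$$C^{-1}m^{-6}\,\delta\le E_n(\mathcal F)\le Cm^\gamma\,\delta,$$

*where $C$ and $\gamma$ are absolute constants. The lower bound holds already for a member of $\mathcal F$ that is a sum of $n+1$ exponentials.*

*Proof.* The upper bound follows from Theorem 4.1, since $\sigma_n(\Gamma_A)\le\delta$ for every $A\in\mathcal F$.

For the lower bound, note that each member of $\mathcal F^\sharp$ is also within $\delta/4$ of some polynomial in $P_m$. In particular $n\le m$. Let $\mathcal P$ be the set of these polynomials. It is bounded, and hence equicontinuous.

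Set $\epsilon=1/(8m^2)$ and $K'=(1-\epsilon)K$. By (4.1), $\|q\|\le2\max_{K'}|q|$ for $q\in P_m$. Thus evaluation at $z\in K$ is represented on $P_m$ by a measure $\mu_z$ on $K'$ of norm at most 2. Take a continuous partition of unity $\{\chi_i\}$ on $K$ and points $z_i\in\operatorname{supp}\chi_i$. The map

$$y\mapsto\sum_i\chi_i\int y\,d\mu_{z_i}$$

from $C(K')$ to $C(K)$ has norm at most 2. If the partition is fine enough, it reproduces the members of $\mathcal P$ with an arbitrarily small uniform error. Hence $d_n(\mathcal P)\le2d_n(\mathcal P;K')$, and so

$$\delta-\delta/4\le2\big(d_n(\mathcal F^\sharp;K')+\delta/4\big).$$

Thus $d_n(\mathcal F^\sharp;K')\ge\delta/8$. Now apply Theorem 5.1 with $\delta/9$ in place of $\delta$. □

COROLLARY 6.2. *Let $\mathcal F$ be generated by exponentials and span an infinite dimensional space. Suppose that $\sup_{A\in\mathcal F}\operatorname{dist}(A,P_m)=O(m^{-k})$ for every $k$. Then*

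$$\lim_{n\to\infty}\frac{\log E_n(\mathcal F)}{\log d_n(\mathcal F^\sharp)}=1.$$

*Proof.* The widths $\delta=d_n(\mathcal F^\sharp)$ are positive and tend to zero. For each $k$, Theorem 6.1 applies with $m=O(\delta^{-1/k})$. □

**6.2. Bounded holomorphic functions.** Let $\Omega\ne\mathbb C$ be a convex domain containing $K$. The set $\Omega^\sharp$ in (1.3) is open and convex, and with our normalization $\overline\Omega\subset\Omega^\sharp\subset2\Omega$. By the strict monotonicity of the conformal modulus,

$$\rho(K,\Omega)<\rho(K,\Omega^\sharp)<\infty.$$

THEOREM 6.3. *Let $\Omega\ne\mathbb C$ be a convex domain containing $K$. Then*

$$\lim_{n\to\infty}E_n(\mathcal B(\Omega))^{1/n}=\frac1{\rho(K,\Omega^\sharp)}.$$

*Moreover, there is an $A\in\mathcal B(\Omega)$ with $\limsup_nE_n(A)^{1/n}=1/\rho(K,\Omega^\sharp)$.*

*Proof.* Write $\rho=\rho(K,\Omega^\sharp)$. By definition, $\mathcal B(\Omega)^\sharp\subset\mathcal B(\Omega^\sharp)$. Theorems 4.1 and 2.2(i) give

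$$E_n(\mathcal B(\Omega))\le Cm^\gamma\big(d_n(\mathcal B(\Omega^\sharp))+\theta^m\big),$$

with $C$ independent of $n$ and $m$. Taking $m$ to be a large fixed multiple of $n$ and using Theorem 2.2(ii), we find that the upper limit is at most $1/\rho$.

For the converse, set $H(\lambda)=\sup_{z\in\Omega}\operatorname{Re}(\lambda z)$. Let $\mathcal F\subset\mathcal B(\Omega)$ be generated by the functions $e^{2\lambda z-2H(\lambda)}$ with $H(\lambda)<\infty$. Then $\mathcal F^\sharp$ contains

$$x_\lambda(z)=e^{\lambda z+h(\lambda)-2H(\lambda)}.$$

We claim that for every $t>1$ there is a constant $C_t$ such that, for all $n$,

$$d_n(\mathcal B(t\Omega^\sharp))\le C_t\,d_n(\mathcal F^\sharp).\tag{6.1}$$

Set $U=\sqrt t\,\Omega^\sharp$, so that $\overline U\subset t\Omega^\sharp$. Let $v\in\partial U$ and $v'=v/\sqrt t$. Since $v'\notin\Omega^\sharp$, there is a $w\in K$ with $(v'+w)/2\notin\Omega$. Separating this point from $\Omega$, we find $\lambda$ with $|\lambda|=1$ and

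$$\operatorname{Re}(\lambda v')\ge2H(\lambda)-h(\lambda)\ge H(\lambda)\ge\operatorname{dist}(0,\partial\Omega).$$

Hence $\operatorname{Re}(\lambda v)+h(\lambda)-2H(\lambda)\ge\kappa$, where $\kappa=(\sqrt t-1)\operatorname{dist}(0,\partial\Omega)>0$ does not depend on $v$. For $z\in K$ we have

$$\frac1{v-z}=\lambda\int_0^\infty e^{-r(\lambda v+h(\lambda)-2H(\lambda))}\,x_{r\lambda}(z)\,dr.$$

Thus $\kappa/(v-z)$ lies in the closed absolutely convex hull of $\mathcal F^\sharp$.

Fix $v_0$ outside the closure of $t\Omega^\sharp$. For $f\in\mathcal B(t\Omega^\sharp)$ and $z\in K$,

$$\frac{f(z)}{(z-v_0)^2}=\frac1{2\pi i}\int_{\partial U}\frac{f(v)}{(v-v_0)^2}\,\frac{dv}{v-z}.$$

If $U$ is unbounded, this follows by applying Cauchy's formula in $U\cap\{|v|<r\}$ and letting $r\to\infty$. By convexity, the part of $\partial U$ in $|v|<r$ has length at most $2\pi r$, so $\int_{\partial U}|v-v_0|^{-2}|dv|<\infty$. Consequently, $(z-v_0)^{-2}\mathcal B(t\Omega^\sharp)$ lies in a fixed multiple of the hull above. The hull has the same widths as $\mathcal F^\sharp$, and multiplication by $(z-v_0)^2$ is bounded on $C(K)$. This proves (6.1).

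Next, $\rho(K,t\Omega^\sharp)=\rho(K/t,\Omega^\sharp)$ tends to $\rho$ as $t\to1$. Indeed, let $\chi$ be smooth, compactly supported in $\Omega^\sharp$ and equal to 1 on $K$. For $t$ near 1, the map $z\mapsto z-(1-1/t)\chi(z)z$ is a diffeomorphism of $\Omega^\sharp$ that takes $K$ to $K/t$, and its quasiconformal dilatation tends to 1.

By (6.1) and Theorem 2.2(ii), we conclude that $\liminf d_n(\mathcal F^\sharp)^{1/n}\ge1/\rho$. In view of Theorem 2.2(i), Theorem 6.1 then applies with $m=O(n)$. Together with the upper bound, it gives sums $A_n\in\mathcal B(\Omega)$ of $n+1$ exponentials with $E_n(A_n)^{1/n}\to1/\rho$. This proves the first statement.

For the second, define

$$t_1=\tfrac12,\qquad t_{k+1}=\tfrac14t_kE_{n_k}(A_{n_k}),\qquad s_k=\sum_{l<k}(n_l+1),$$

where the $n_k$ are chosen successively so large that $t_k^{1/n_k}\to1$ and $s_k/n_k\to0$. Since $t_{k+1}\le t_k/4$, the function $A=\sum t_kA_{n_k}$ belongs to $\mathcal B(\Omega)$. Its first $k-1$ terms contain at most $s_k$ exponentials, so

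$$E_{n_k-s_k}(A)\ge t_kE_{n_k}(A_{n_k})-\sum_{l>k}t_l\ge\tfrac12t_kE_{n_k}(A_{n_k}).$$

Taking roots completes the proof. □

**6.3. How much is gained?** We end with three cases where the answer is explicit.

1. *Discs.* If $K=\{|z|\le1\}$ and $\Omega=\{|z|<R\}$, then $\Omega^\sharp=\{|z|<2R-1\}$. The rate is $1/(2R-1)$, which lies strictly between $R^{-2}$ and $R^{-1}$.

2. *An interval in a strip.* If $K=[-1,1]$ and $\Omega=\{|\operatorname{Im}z|<s\}$, then $\Omega^\sharp$ is the strip of twice the width. Mapping $\Omega^\sharp\setminus K$ onto a Grötzsch ring gives
$$\lim_n\frac1n\log\frac1{E_n(\mathcal B(\Omega))}=\frac\pi2\,\frac{\mathbf K(\sqrt{1-k^2})}{\mathbf K(k)},\qquad k=\tanh\frac\pi{4s},$$
where $\mathbf K$ is the complete elliptic integral of the first kind. As $s\to0$, this is asymptotic to $\pi s$. The corresponding values are $\pi s/2$ for optimal linear spaces and $s$ for polynomials.

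3. *Band-limited functions.* Let $K=[-1,1]$ and let $\mathcal F_c$ be generated by the functions $e^{i\xi x}$ with $-c\le\xi\le c$. Then $\mathcal F_c^\sharp=\mathcal F_{c/2}$. Put $\delta=d_n(\mathcal F_{c/2})$. By Taylor's formula, Theorem 6.1 applies with $m=O(1+c+\log(1/\delta))$. Hence $E_n(\mathcal F_c)$ equals the width for half the bandwidth, up to a fixed power of $m$. In contrast with Gaussian quadrature, no positivity of the Fourier transform is required.

*Remark 1.* The limit (1.3) is unchanged if the error is measured in $L^p(\nu)$, for any $p\ge1$. Schur's test gives $\|\Gamma_f\|\le4\|f\|_{L^1(\nu)}$, so $\sigma_n(\Gamma_A)$ is at most four times the best $n$-term error in $L^1(\nu)$. The claim then follows from Theorems 4.1 and 2.2(i), with $m$ a large multiple of $n$.

*Remark 2.* Theorem 4.1 and the inclusion $\mathcal B(\Omega)^\sharp\subset\mathcal B(\Omega^\sharp)$ give an upper bound whether or not $\Omega$ is convex. The lower bound needs enough exponentials that are bounded on $\Omega$, and we do not know the exact rate for non-convex domains.
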